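# Cross-validation Confidence Intervals under Root Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayle, Bayle, Janson and Mackey proved that $k$-fold cross-validation is asymptotically normal around its test error when the total squared sensitivity of the loss to the training points has small mean. We show that it is enough for the *square root* of this sensitivity to have small mean. The result holds for any number of folds, including leave-one-out, and it justifies the usual intervals and tests without modification. It covers algorithms that jump, such as selection among stable learners and 0-1 empirical risk minimization, and it can apply when the variance of the standardized error diverges. We also prove that the condition is optimal: every sufficient condition formed from an increasing transform of the sensitivity implies it. The main tool is a weak-type inequality whose constant depends neither on the sample size nor on the number of folds.

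## 1 Introduction

Cross-validation (CV) is the usual way to estimate test error. Its usual confidence interval treats the $n$ held-out losses as if they were independent. Bayle et al. [4] showed that this interval is asymptotically exact when the *loss stability* of the algorithm is $o(1/n)$ relative to the noise level. Loss stability is the mean squared change in the centered test loss when one training point is resampled.

A mean square is a severe measure for an algorithm that makes a discrete choice. Suppose an algorithm chooses by majority vote between two rules whose centered losses are at distance $\delta$. For most training sets no single point matters. With probability of order $n^{-1/2}$, however, the vote is nearly tied and order $n$ points matter at once. Loss stability then requires $\delta=o(n^{-1/4})$. We will see that $\delta=o(1)$ is enough. The near ties can dominate the variance of the leave-one-out error, so the gap cannot be closed by a better variance bound.

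**Our contributions.** Let $V_n$ be the sum over training points of their squared effects on the centered test loss, and let $\sigma_n^2$ be the asymptotic variance. The condition of [4] is $\sqrt{\mathbb E V_n}=o(\sigma_n)$. In Sec. 2 we obtain the same central limit theorem (CLT) from
$$\mathbb E\sqrt{V_n}=o(\sigma_n).$$
For asymmetric algorithms, $V_n$ is first averaged over the folds. Sec. 3 gives the underlying finite-sample inequality and proves that the square root cannot be replaced by any function of slower growth. Sec. 4 treats variance estimates, intervals and tests. Sec. 5 verifies the condition for two classes of discontinuous algorithms.

**Related work.** CLTs for CV appear in [9, 2, 4], and Lei [14] gives streamlined versions of the last two. The stability notions they use come from [11, 13]. Bayle, Janson and Mackey [3] show that loss stability can fail in simple model comparisons. Fava [10] relaxes the required stability rate under a locality assumption, and O'Connell and Speiser [15] study normality around a deterministic center. Sec. 3.3 compares these results with ours.

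The expected length of a discrete gradient is Talagrand's measure of boundary size [17]. Our decomposition is inspired by the obstacle method that Ouyang, Spector and Stockdale [16] used for dimension-free weak-type bounds on Riesz transforms. See [8] for second-order Gaussian transforms and [1] for Lusin-type approximation in Gaussian space. Those works concern local differential operators. Resampling a datapoint is a nonlocal operation, and we need a different variational problem.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $x^{l\to z}$ for the vector $x$ with its $l$-th entry replaced by $z$. Datapoints have law $P$ on a space $\mathcal Z$, whose $\sigma$-field we may take to be countably generated. The space of mean-zero functions in $L^2(P)$ is $\mathcal H$. For a function $F$ on $\mathcal Z^d$ with values in a separable real Hilbert space,
$$|\nabla F|(x)=\Big(\sum_{l=1}^d\int\|F(x)-F(x^{l\to z})\|^2\,P(dz)\Big)^{1/2}.$$

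## 2 A Central Limit Theorem under Root Stability

Let $Z_0,Z_1,\dots$ be i.i.d. with law $P$. The number of folds $k=k_n\ge2$ divides $n$ and is otherwise arbitrary. The validation folds $B'_1,\dots,B'_k$ partition $[n]$ into sets of size $n/k$. The vector $B_j$ lists the $m=n-n/k$ indices outside $B'_j$ in any fixed order.

Let $h_n(z,D)$ be the loss at $z$ of the rule trained on $D\in\mathcal Z^m$. It may also be a difference of two losses. We call $h_n$ *symmetric* if it ignores the order of $D$. With $r_n(D)=\int h_n(z,D)P(dz)$, the CV error and the $k$-fold test error are
$$\hat R_n=\frac1n\sum_{j=1}^k\sum_{i\in B'_j}h_n(Z_i,Z_{B_j}),\qquad R_n=\frac1k\sum_{j=1}^k r_n(Z_{B_j}).$$

We regard the centered loss as an element of $\mathcal H$ and set
$$u_n(D)=h_n(\cdot,D)-r_n(D),\qquad \bar u_n=\mathbb E\,u_n(Z_{1:m}),\qquad \sigma_n=\|\bar u_n\|.$$
Thus $\sigma_n^2=\operatorname{Var}(\mathbb E[h_n(Z_0,Z_{1:m})\mid Z_0])$ is the variance parameter of [4]. We assume that $\mathbb E|h_n(Z_0,Z_{1:m})|$ and $\mathbb E\|u_n(Z_{1:m})\|$ are finite and that $\sigma_n>0$.

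### 2.1 Root stability

**Definition 1** (Sensitivity and root stability). The *sensitivity* of $h_n$ at $D$ is $V_n(D)=|\nabla u_n|^2(D)$. The *root stability* of $h_n$ is
$$\rho_n=\begin{cases}\mathbb E\sqrt{V_n(Z_{1:m})}&\text{if $h_n$ is symmetric},\\[4pt] \mathbb E\sqrt{\tfrac1k\sum_{j=1}^kV_n(Z_{B_j})}&\text{otherwise.}\end{cases}$$

In this notation the loss stability of [13, 4] is $\gamma_{loss}(h_n)=\mathbb EV_n(Z_{1:m})/m$. In both cases of the definition, Jensen's inequality gives
$$\rho_n\le\sqrt{m\,\gamma_{loss}(h_n)}.\tag{2.1}$$

### 2.2 From root stability to asymptotic normality

**Theorem 1** (Asymptotic normality of $k$-fold CV under root stability). *Suppose that the sequence $\bar u_n(Z_0)^2/\sigma_n^2$ is uniformly integrable (UI) and that $\rho_n=o(\sigma_n)$. Then*
$$\frac{\sqrt n}{\sigma_n}(\hat R_n-R_n)\xrightarrow{d}\mathcal N(0,1).\tag{2.2}$$

Thms. 1 and 2 of [4] give (2.2) under the same UI assumption and $\gamma_{loss}(h_n)=o(\sigma_n^2/n)$. By (2.1), Thm. 1 contains that result. Sec. 3.2 shows that the containment is strict.

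## 3 Sufficient Conditions for Asymptotic Linearity

### 3.1 Asymptotic linearity from root stability

For $i\in B'_j$, put $e_i=u_n(Z_{B_j})(Z_i)-\bar u_n(Z_i)$, and define
$$\Delta_n=\frac1{\sqrt n}\sum_{i=1}^ne_i,\qquad Q_n=\Big(\frac1n\sum_{i=1}^ne_i^2\Big)^{1/2}.$$
The first quantity is the departure of CV from an i.i.d. average:
$$\sqrt n(\hat R_n-R_n)=\frac1{\sqrt n}\sum_{i=1}^n\bar u_n(Z_i)+\Delta_n.\tag{3.1}$$
The second controls variance estimation.

**Theorem 2** (Approximate linearity from root stability). *For all $n$, $k$ and $t>0$,*
$$\mathbb P(|\Delta_n|>t)\le\frac{20\rho_n}{t}\qquad\text{and}\qquad\mathbb P(Q_n>t)\le\frac{20\rho_n}{t}.$$

Thm. 1 follows from this bound. The UI assumption gives Lindeberg's condition for the sum in (3.1), and Thm. 2 gives $\Delta_n/\sigma_n\to0$ in probability.

Thm. 2 is proved in App. B. It rests on the following structural result, proved in App. A, which says that a root-stable loss coincides with a loss-stable one on most training sets.

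**Theorem 3** (Stable modification on a small set). *Let $\mathcal K$ be a separable real Hilbert space, let $F\in L^2(P^d;\mathcal K)$, and let $\varepsilon>0$. There is $\tilde F\in L^2(P^d;\mathcal K)$ with*
$$\mathbb E\tilde F=\mathbb EF,\qquad \mathbb P(\tilde F\ne F)\le\varepsilon,\qquad \mathbb E|\nabla\tilde F|^2\le\frac2\varepsilon\big(\mathbb E|\nabla F|\big)^2.$$
*If $F$ is symmetric in its arguments, $\tilde F$ can be chosen symmetric.*

A union bound over the $k$ training sets would cost $k\varepsilon$. App. B avoids this cost by bounding the total contribution of the folds on which the two losses differ.

**Remark 1.** Thm. 1 combines with the conditional variance criterion of [4, Thm. 3]. Let $h_n$ satisfy the hypotheses of Thm. 1. Let $h_n^*$ be another loss whose centered version $u_n^*$ obeys
$$\mathbb E\min\Big(k,\ \frac{\sqrt k}{\sigma_n}\,\|u_n^*(Z_{1:m})-u_n(Z_{1:m})\|\Big)\to0.\tag{3.2}$$
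Then (2.2) holds for $h_n^*$ with the same $\sigma_n$. To see this, let $E$ be the difference of the two standardized errors. As in [4], subadditivity over folds and conditional Jensen bound $\mathbb E\min(1,|E|)$ by the left side of (3.2). The criterion of [4] is the case in which $h_n$ ignores the training set.

### 3.2 Optimality of root stability

**Example 1** (Majority vote in one leaf). Let $Z=(X,Y)$, with $X$ uniform on $[0,1]$ and $Y$ an independent uniform sign. Fix $p_n\in[0,1/2]$. The classifier predicts $+1$ on $(p_n,1]$. On $[0,p_n]$ it predicts the majority label of the training points in that interval. We use 0-1 loss, charge $1/2$ for a tied vote, and take $k=n$.

**Proposition 1** (Normality with diverging variance). *In Example 1, $\sigma_n^2=(1-p_n)/4$ and the UI assumption holds. If $np_n\to\infty$, then:*

1. *$\rho_n\asymp\sqrt{p_n}$.*
2. *The limit (2.2) holds if and only if $p_n\to0$.*
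3. *$m\gamma_{loss}(h_n)\ge\mathbb E\Delta_n^2\ge c\sqrt n\,p_n^{3/2}$ for some $c>0$ and all large $n$.*

In this family, root stability is therefore necessary and sufficient for (2.2), while loss stability requires $p_n=o(n^{-1/3})$. For $n^{-1/3}\ll p_n\ll1$, the left side of (2.2) converges to $\mathcal N(0,1)$ although its variance tends to infinity. Taking $p_n=1/2$ shows that $o(\sigma_n)$ cannot be relaxed to $O(\sigma_n)$.

The same example determines which transforms of the sensitivity yield a CLT.

**Theorem 4** (Root stability is the weakest moment condition). *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish exactly at $0$. The following are equivalent.*

1. *For every $P$, every $(k_n)$, and every sequence of symmetric losses satisfying the UI assumption, the condition $\mathbb E\,\Psi\big(\sqrt{V_n(Z_{1:m})}/\sigma_n\big)\to0$ implies (2.2).*
2. *$\liminf_{x\to\infty}\Psi(x)/x>0$.*

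*When they hold, the condition in the first statement implies $\rho_n=o(\sigma_n)$.*

Loss stability corresponds to $\Psi(x)=x^2$ and root stability to $\Psi(x)=x$. No power $x^q$ with $q<1$ suffices, and neither does convergence of $V_n/\sigma_n^2$ to zero in probability. Prop. 1 and Thm. 4 are proved in App. C.

### 3.3 Comparison with prior work

The loss stability arguments of [4, Thm. 2] and [14] show that $\mathbb E\Delta_n^2=o(\sigma_n^2)$, and the assumptions of [2] imply the same. This conclusion is false in Example 1 when $n^{-1/3}\ll p_n\ll1$. No refinement of a second-moment bound on $\Delta_n$ can therefore give Thm. 1.

Lemma 1 below gives $\mathbb E\|u_n-\bar u_n\|\le\frac\pi2\rho_n$. Hence [4, Thm. 3] yields (2.2) when $\sqrt k\,\rho_n=o(\sigma_n)$, and for bounded $k$ Thm. 1 already follows from that result. Our gain is the removal of the factor $\sqrt k$, which is $\sqrt n$ for leave-one-out CV. In Example 1, $\sqrt k\|u_n-\bar u_n\|$ is typically of order $\sqrt{np_n}$, so the criterion of [4, Thm. 3] fails there too.

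Fava [10] relaxes the mean-square stability rate under a locality assumption and divides the statistic by its exact standard deviation. In Example 1 with $n^{-1/3}\ll p_n\ll1$, that normalization produces the limit $0$. On the other hand, [10] allows cross-fold correlations that change the limiting variance, which our condition excludes. Neither result contains the other. The deterministic-centering theorems in [2, 14, 15] concern a different target from $R_n$.

## 4 Confidence Intervals and Tests for $k$-fold Test Error

Let $\hat R_{n,j}$ be the average loss on fold $j$. The within-fold estimator (for $k<n$) and the all-pairs estimator studied in [4] are
$$\hat\sigma_{n,in}^2=\frac1{n-k}\sum_{j=1}^k\sum_{i\in B'_j}\big(h_n(Z_i,Z_{B_j})-\hat R_{n,j}\big)^2,\qquad \hat\sigma_{n,out}^2=\frac1n\sum_{j=1}^k\sum_{i\in B'_j}\big(h_n(Z_i,Z_{B_j})-\hat R_n\big)^2.$$
The second is also affected by the spread of the $k$ test errors,
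$$\tau_n^2=\frac1k\sum_{j=1}^k\big(r_n(Z_{B_j})-R_n\big)^2.$$

**Theorem 5** (Consistent variance estimates under root stability). *Assume the hypotheses of Thm. 1. If $k<n$, then $\hat\sigma_{n,in}/\sigma_n\to1$ in probability. For any $k$, if $\tau_n/\sigma_n\to0$ in probability, then $\hat\sigma_{n,out}/\sigma_n\to1$ in probability.*

Write $\gamma_{ms}(h_n)$ for the mean-square stability [11], which is defined like $\gamma_{loss}$ but without centering the loss. For symmetric losses, $\mathbb E\tau_n^2\le\frac{n}{2k}\gamma_{ms}(h_n)$. The extra assumption then follows from the condition $\gamma_{ms}(h_n)=o(k\sigma_n^2/n)$ in [4, Thm. 5]. For leave-one-out CV this is just $\gamma_{ms}(h_n)=o(\sigma_n^2)$. App. D proves the theorem and this bound.

Let $\hat\sigma_n$ be either consistent estimator, and let $q_\alpha$ be the standard normal $\alpha$-quantile. Slutsky's theorem gives
$$\mathbb P\big(|\hat R_n-R_n|\le q_{1-\alpha/2}\,\hat\sigma_n/\sqrt n\big)\to1-\alpha .$$
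Similarly, the test that rejects $H_0:R_n\ge0$ when $\hat R_n<q_\alpha\hat\sigma_n/\sqrt n$ makes a false rejection with probability at most $\alpha+o(1)$.

## 5 Root Stability of Discontinuous Algorithms

### 5.1 Selection among stable learners

Let $h^1,\dots,h^M$ be symmetric losses with centered versions $u^1,\dots,u^M$ and means $\bar u^1,\dots,\bar u^M$. Given scores $s_1,\dots,s_M:\mathcal Z\to\mathbb R$, let $\hat a(D)$ be the first index that minimizes $\sum_{z\in D}s_a(z)$. Set $h_n(z,D)=h^{\hat a(D)}(z,D)$. The scores may include penalties and need not be related to the losses. All these objects may depend on $n$.

**Proposition 2** (Root stability after selection). *Suppose that each $s_a-s_b$ with $a\ne b$ has positive variance and stays within $K$ standard deviations of its mean. Let $\delta=\max_{a,b}\|\bar u^a-\bar u^b\|$ and $\gamma=\max_a\gamma_{loss}(h^a)$. Then*
$$\rho_n\le13KM^2\big(\delta+\sqrt{m\gamma}\big).$$

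For bounded $K$ and $M$, Thm. 1 thus applies to loss-stable candidates whenever $\delta/\sigma_n\to0$, at any rate. No separation between the expected scores is needed. For comparison, take two fixed rules and let $s_1-s_2$ be a uniform sign. Then $m\gamma_{loss}(h_n)\asymp\sqrt m\,\delta^2$, which gives the $n^{-1/4}$ requirement mentioned in Sec. 1. The proof of Prop. 2 is in App. E.

### 5.2 Empirical risk minimization with 0-1 loss

Consider binary labels and a countable class $\mathcal C$ of classifiers, with 0-1 losses $\ell_f$. Let $\hat f(\cdot\,;D)$ be the first minimizer of training error in a fixed enumeration of $\mathcal C$. We evaluate it with any cost $c$ taking values in $[0,1]$, so that $h_n(z,D)=c(z,\hat f(x;D))$ for $z=(x,y)$. With $P_m$ the empirical law of $Z_{1:m}$, define the optimism and the uniform deviation by
$$\mathrm{opt}_m=\mathbb E(P-P_m)\ell_{\hat f},\qquad \xi_m=\sup_{f,f'\in\mathcal C}|(P-P_m)(\ell_f-\ell_{f'})|.$$

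**Proposition 3** (Root stability from small optimism). *For an absolute constant $C$,*
$$\rho_n^2\le C\,m\,\mathrm{opt}_m\big(\mathrm{opt}_m\log m+\mathbb E\xi_m+1/m\big).$$
*In particular, $\rho_n\to0$ if $\mathcal C$ is a fixed class of finite VC dimension that has a risk minimizer $f^*$ satisfying*
$$P(f\ne f^*)\le C_0\,(P\ell_f-P\ell_{f^*})^\kappa\quad\text{for all }f\in\mathcal C,$$
*for some $C_0<\infty$ and $\kappa\in(0,1]$.*

CV for such minimizers has traditionally been analyzed by comparison with the training error [12]. Prop. 3, proved in App. F, places them under the same stability condition as regularized learners.

## 6 Conclusion and Future Work

The CLT for CV needs only a first moment of the root sensitivity, and no weaker moment condition suffices. Root stability is not necessary for every individual algorithm. For bounded $k$, for instance, the criterion of [4, Thm. 3] is weaker. We have not determined whether Thm. 2 can be strengthened to $\mathbb E|\Delta_n|\le C\rho_n$. It would also be useful to extend Prop. 2 to selection by an inner cross-validation loop.

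## Broader Impact

These results justify an existing uncertainty estimate for more algorithms. Example 1 also carries a warning: an algorithm may be insensitive to every point of the observed training set while its leave-one-out interval is invalid.

## A Proof of Thm. 3: Stable modification on a small set

**Calculus on a product space.** Let $X\sim P^d$ and $Z'\sim P$ be independent. Let $E_l$ integrate out $x_l$, and put $\partial_l=I-E_l$ and $L=\sum_l\partial_l$. The $\partial_l$ are commuting orthogonal projections. The Efron–Stein inequality, applied in an orthonormal basis of $\mathcal K$, reads
$$\mathbb E\|G-\mathbb EG\|^2\le\sum_l\mathbb E\|\partial_lG\|^2=\tfrac12\mathbb E|\nabla G|^2.\tag{A.1}$$

A *field* is a tuple $w=(w_l)_{l\le d}$ of square-integrable $\mathcal K$-valued functions $w_l(x,z)$. Set
$$|w|(x)=\Big(\sum_l\int\|w_l(x,z)\|^2P(dz)\Big)^{1/2},\qquad [w,w']=\sum_l\mathbb E\langle w_l(X,Z'),w'_l(X,Z')\rangle .$$
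Fields form a Hilbert space under $[\cdot,\cdot]$.

The swap $\iota_l(x,z)=(x^{l\to z},x_l)$ is a measure-preserving involution. Call $w$ *antisymmetric* if $w_l\circ\iota_l=-w_l$ for every $l$. The orthogonal projection onto the antisymmetric fields is $(\Pi w)_l=\frac12(w_l-w_l\circ\iota_l)$. The gradient $\nabla_lG(x,z)=G(x)-G(x^{l\to z})$ is antisymmetric.

Define $\operatorname{div}w(x)=\sum_l\int w_l(x,z)P(dz)$. Then $\operatorname{div}\nabla=L$, and the change of variables $\iota_l$ gives
$$[\nabla G,w]=2\,\mathbb E\langle G,\operatorname{div}w\rangle\quad\text{for antisymmetric }w.\tag{A.2}$$

Finally, let $(Aw)_l=w_l+\sum_{i\ne l}\partial_iw_l$. This operator is bounded and self-adjoint, satisfies $A\ge I$, and preserves antisymmetry. Since $\nabla_l\partial_l=\nabla_l$, and $\nabla_l\partial_i=\partial_i\nabla_l$ for $i\neq l$, we have
$$\nabla L=A\nabla.\tag{A.3}$$

**A variational problem.** Put $\rho=\mathbb E|\nabla F|$. If $\rho=0$, take $\tilde F=F$. Otherwise let $\lambda=2\rho/\varepsilon$, and minimize
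$$J(w)=\tfrac12[w,Aw]-[\nabla F,w]+\lambda\,\mathbb E|w|$$
over antisymmetric fields. The functional is continuous and strongly convex, so it has a unique minimizer $w$.

Compare $J(w)$ with $J(w+tw')$ as $t\downarrow0$, and with $J((1+t)w)$ as $t\to0$. This shows that
$$[\nabla F-Aw,w']\le\lambda\,\mathbb E|w'|$$
for all antisymmetric $w'$, with equality at $w'=w$. By the Hahn–Banach theorem, the left side extends to a linear functional on all fields that obeys the same bound. Let the field $\mu$ represent this extension. Then
$$\nabla F=Aw+\Pi\mu,\qquad |\mu|\le\lambda\ \text{ a.s.},\qquad \mu=\lambda\frac w{|w|}\ \text{ on }\Omega_0=\{|w|>0\}.\tag{A.4}$$
The second assertion follows by testing with $\mu\mathbf 1\{|\mu|>\lambda\}$. The third is the equality case of Cauchy–Schwarz.

**A positivity property.** Let $\nu$ be any field with $|\nu|\le1$ and $\nu=w/|w|$ on $\Omega_0$. Write $w^{[i]}$ for $w$ with its $i$-th component set to zero. Then $Aw=d\,w-\sum_iE_iw^{[i]}$. Jensen's inequality gives $\mathbb E|E_iw^{[i]}|\le\mathbb E|w|$, so
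$$[Aw,\nu]\ge d\,\mathbb E|w|-d\,\mathbb E|w|=0.$$
Together with (A.4), this yields
$$[\Pi\mu,\nu]\le[\nabla F,\nu]\le\rho.\tag{A.5}$$

**Two choices of $\nu$.** Taking $\nu=\mu/\lambda$ in (A.5) gives $[\Pi\mu,\Pi\mu]\le\lambda\rho$.

Next take $\nu=\mathbf 1_{\Omega_0}w/|w|$. Where $w_l=0$, we have $\nu_l=0$. Almost everywhere on $\{w_l\ne0\}$, both $\mu_l$ and $\nu_l$ are positive multiples of $w_l$. Since $\iota_l$ preserves measure and $w_l\circ\iota_l=-w_l$, the vector $\mu_l\circ\iota_l$ is a negative multiple of $w_l$ almost everywhere on that set. Hence $\langle\mu_l\circ\iota_l,\nu_l\rangle\le0$ almost everywhere, and
$$\rho\ge[\Pi\mu,\nu]\ge\tfrac12[\mu,\nu]=\tfrac\lambda2\,\mathbb P(\Omega_0).$$
Thus $\mathbb P(\Omega_0)\le\varepsilon$.

**Putting the pieces together.** Let $b=\operatorname{div}w$ and $\tilde F=F-b$. The function $b$ vanishes off $\Omega_0$, and (A.2) with constant $G$ gives $\mathbb Eb=0$. For any $G$, (A.2) and (A.3) give
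$$[\nabla G,\nabla b]=2\,\mathbb E\langle LG,b\rangle=[\nabla LG,w]=[\nabla G,Aw].$$
With $G=\tilde F$ and (A.4), we obtain $[\nabla\tilde F,\nabla\tilde F]=[\nabla\tilde F,\Pi\mu]$. By Cauchy–Schwarz,
$$\mathbb E|\nabla\tilde F|^2\le[\Pi\mu,\Pi\mu]\le\lambda\rho=2\rho^2/\varepsilon.$$

Suppose now that $F$ is symmetric. Permuting the coordinates of $x$ and relabeling the components of a field accordingly preserves both $J$ and antisymmetry. By uniqueness, this operation fixes $w$. Hence $b$ and $\tilde F$ have symmetric versions. ∎

## B Proof of Thm. 2: Approximate linearity from root stability

We need two covariance bounds. The first is an $L^1$ Poincaré inequality of the kind found in [17, 5], and we include a proof for Hilbert-valued functions.

**Lemma 1.** *Let $F\in L^2(P^d;\mathcal K)$ and $\psi,\Lambda\in L^2(P^d;\mathbb R)$.*

*(a) $\mathbb E\|F-\mathbb EF\|\le\frac\pi2\,\mathbb E|\nabla F|$.*

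*(b) If $g\in L^2(P)$ and $|\nabla_l\Lambda(x,z)|\le|g(x_l)|+|g(z)|$ for all $l,x,z$, then $\operatorname{Cov}(\psi,\Lambda)\le\sqrt d\,\|g\|\,\mathbb E|\nabla\psi|$.*

**Proof.** Let $T_r=\prod_l(E_l+r\partial_l)$. Then $T_0=\mathbb E$, $T_1=I$ and $\frac d{dr}T_r=LT_r/r$. By (A.2),
$$\mathbb E\langle F-\mathbb EF,G\rangle=\frac12\int_0^1[\nabla F,\nabla T_rG]\,\frac{dr}r.\tag{B.1}$$
Fix $x$, and let $Y$ have independent coordinates with laws $r\delta_{x_l}+(1-r)P$. Put $a_l(z)=\mathbb EG(Y^{l\to z})$. Then
$$\nabla_lT_rG(x,z)=r\big(a_l(x_l)-a_l(z)\big).\tag{B.2}$$

For (a), let $\|G\|\le1$. Write the variance of $a_l(Y_l)$ as half the mean squared distance between two independent copies. This shows that it is at least $r(1-r)\int\|a_l(x_l)-a_l(z)\|^2P(dz)$. By Bessel's inequality, these variances sum to at most the variance of $G(Y)$, which is at most $1$. Thus $|\nabla T_rG|^2\le r/(1-r)$. Insert this bound in (B.1), use $\int_0^1(r(1-r))^{-1/2}dr=\pi$, and take the supremum over $G$.

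For (b), (B.2) gives $|\nabla_lT_r\Lambda(x,z)|\le r(|g(x_l)|+|g(z)|)$. By (B.1) and the swaps $\iota_l$,
$$\operatorname{Cov}(\psi,\Lambda)\le\sum_l\mathbb E\big[|\nabla_l\psi(X,Z')|\,|g(Z')|\big].$$
Cauchy–Schwarz in $(l,Z')$ finishes the proof. ∎

**Reductions.** Write $u=u_n$, $\rho=\rho_n$ and $Z=Z_{1:n}$. Projecting $u$ onto a ball in $\mathcal H$ does not increase $|\nabla u|$ and preserves symmetry. As the radius grows, the resulting $e_i$ converge in $L^1$ to the original ones. We may therefore assume that $u$ is bounded. After subtracting its mean, we may also assume $\mathbb Eu=0$. If $\rho=0$, then $u=0$ almost surely by (A.1), so let $\rho>0$.

Let $N(a)$ denote either $|\sum_ia_i|$ or $(\sum_ia_i^2)^{1/2}$. Both are seminorms bounded by $\sum_i|a_i|$. For $W\in L^2(P^n;\mathcal H^n)$, take jointly measurable versions and define
$$g_i(W)=\int W_i(Z^{i\to z})(Z_i)\,P(dz).$$
This is linear in $W$, and it equals $W_i(Z)(Z_i)$ when $W_i$ does not depend on $Z_i$.

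Put $U_i=u(Z_{B_j})/\sqrt n$ for $i\in B'_j$. Then $N(g(U))$ is $|\Delta_n|$ or $Q_n$, and
$$|\nabla U|^2=\frac1k\sum_{j=1}^kV_n(Z_{B_j}).\tag{B.3}$$

**Controlling a stable part.** We claim that
$$\mathbb EW=0\quad\Longrightarrow\quad\mathbb E\,N(g(W))^2\le\mathbb E|\nabla W|^2.\tag{B.4}$$
This is a form of the covariance argument in [13, 4]. Write $g_i=g_i(W)$. By (A.1),
$$\sum_i\mathbb Eg_i^2=\sum_i\mathbb E\|E_iW_i\|^2\le\mathbb E\|W\|^2\le\tfrac12\mathbb E|\nabla W|^2.$$
Since $g_i=\partial_ig_i$, for $i\ne l$ we have
$$\mathbb Eg_ig_l=\mathbb E(\partial_lg_i)(\partial_ig_l)\le\tfrac12\mathbb E\|\partial_lW_i\|^2+\tfrac12\mathbb E\|\partial_iW_l\|^2.$$
These terms sum to at most $\frac12\mathbb E|\nabla W|^2$, which proves (B.4).

Now fix $\varepsilon>0$. In each case of Definition 1 we construct a mean-zero $W$ and an event $\mathcal E$ such that
$$\mathbb P(\mathcal E^c)\le\varepsilon,\qquad \mathbb E|\nabla W|^2\le\frac{2\rho^2}\varepsilon,\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\,N(g(U-W))\big]\le(\pi+4)\rho.\tag{B.5}$$

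**General losses.** Here $\rho=\mathbb E|\nabla U|$ by (B.3). Apply Thm. 3 to $U$ to obtain $W$. Set $b=U-W$ and $\mathcal E=\{b(Z)=0\}$. The first two parts of (B.5) hold.

Let $q_i(Z)=\mathbb P(b(Z^{i\to Z'})=0\mid Z)$. Then $|\nabla b|^2\ge\|b\|^2\sum_iq_i$. Exchanging $Z_i$ with $Z'$ and applying Cauchy–Schwarz twice gives
$$\begin{aligned}\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i|g_i(b)|\Big]&\le\sum_i\mathbb E\big[\mathbf 1\{b(Z)=0\}\,|b_i(Z^{i\to Z'})(Z_i)|\big]\\&=\sum_i\mathbb E\big[\mathbf 1\{b(Z^{i\to Z'})=0\}\,|b_i(Z)(Z')|\big]\\&\le\mathbb E\sum_i\|b_i\|\sqrt{q_i}\ \le\ \mathbb E\big[\mathbf 1_{\mathcal E^c}|\nabla b|\big].\end{aligned}$$
The last term is at most $\mathbb E|\nabla U|+(\varepsilon\,\mathbb E|\nabla W|^2)^{1/2}\le(1+\sqrt2)\rho$. This proves (B.5).

**Symmetric losses.** Here $\rho=\mathbb E|\nabla u|$. Apply Thm. 3 to $u$ to obtain a symmetric $v$, and set $b=u-v$. Let $W_i=v(Z_{B_j})/\sqrt n$ for $i\in B'_j$, and let $\mathcal E=\{b(Z_{B_1})=0\}$. Since $\mathbb E|\nabla W|^2=\mathbb E|\nabla v|^2$, the first two parts of (B.5) hold.

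Put $s=n/k$. For $g\in\mathcal H$ and $x\in\mathcal Z^s$, let $\Lambda_g(x)=N(g(x_1),\dots,g(x_s))$. Then $\mathbb E\Lambda_g\le\sqrt s\|g\|$, and $\Lambda_g$ satisfies the hypothesis of Lemma 1(b). With $N_j=\Lambda_{b(Z_{B_j})}(Z_{B'_j})$, we have
$$\mathbf 1_{\mathcal E}\,N(g(U-W))\le\frac1{\sqrt n}\sum_{j=2}^k\mathbf 1_{\mathcal E}N_j.\tag{B.6}$$

Fix $j\ge2$ and condition on the data outside folds $1$ and $j$. Write $\mathbb E_*$ and $\mathbb P_*$ for conditional expectation and probability. Regard $u,v,b$ as functions of their remaining $s$ arguments, and let $\nabla_*$ be the gradient in those arguments. Define
$$f=\|b\|,\quad \bar f=\mathbb E_*f,\quad p=\mathbb P_*(f>0),\quad \alpha=\mathbb E_*|\nabla_*u|,\quad \beta^2=\mathbb E_*|\nabla_*v|^2.$$
The folds $X=Z_{B'_j}$ and $\tilde X=Z_{B'_1}$ are i.i.d. By symmetry of $b$, we have $N_j=\Lambda_{b(\tilde X)}(X)$ and $\mathcal E=\{f(X)=0\}$. We claim that
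$$\mathbb E_*[\mathbf 1_{\mathcal E}N_j]\le\sqrt s\,\big(\pi\alpha+2\sqrt{2p}\,\beta\big).\tag{B.7}$$

*Case $p\le1/2$.* Write
$$b=\mathbf 1\{f>0\}\big((u-\mathbb E_*u)-(v-\mathbb E_*v)+\mathbb E_*b\big).$$
Lemma 1(a), Cauchy–Schwarz and (A.1) give $\bar f\le\frac\pi2\alpha+\sqrt{p/2}\,\beta+p\bar f$. Hence $\bar f\le\pi\alpha+\sqrt{2p}\,\beta$. Since $\mathbb E_*N_j\le\sqrt s\,\bar f$, (B.7) follows.

*Case $p>1/2$.* Now $\bar f>0$. Let $\psi=(\bar f-f)_+$, so that $\bar f\,\mathbf 1_{\mathcal E}\le\psi(X)$. We have
$$\mathbb E_*|\nabla_*\psi|\le\mathbb E_*|\nabla_*f|\le\alpha+\beta.$$
Lemma 1(a) also gives $\mathbb E_*\psi=\frac12\mathbb E_*|f-\bar f|\le\frac\pi4(\alpha+\beta)$. For fixed $g\in\mathcal H$, Lemma 1(b) now yields
$$\bar f\,\mathbb E_*[\mathbf 1_{\mathcal E}\Lambda_g(X)]\le\mathbb E_*\psi\,\mathbb E_*\Lambda_g+\operatorname{Cov}_*(\psi,\Lambda_g)\le\Big(1+\frac\pi4\Big)\sqrt s\,\|g\|\,(\alpha+\beta).$$
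Take $g=b(\tilde X)$, average over $\tilde X$, and cancel $\bar f$. Since $1+\pi/4<2$ and $2p>1$, we obtain (B.7).

It remains to remove the conditioning. The quantity $|\nabla_*u|^2$ consists of $s$ of the $m$ terms of $|\nabla u|^2$. By symmetry, $\mathbb E\alpha$ is unchanged if these $s$ terms are chosen uniformly at random. Jensen's inequality over that choice gives $\mathbb E\alpha\le\sqrt{s/m}\,\rho$. Symmetry also gives $\mathbb E\beta^2=(s/m)\,\mathbb E|\nabla v|^2\le2s\rho^2/(m\varepsilon)$. Finally, $\mathbb Ep\le\varepsilon$. By (B.7) and Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal E}N_j]\le(\pi+4)\,\rho\,s/\sqrt m .$$
Since $(k-1)s=m\le n$, (B.6) gives the third part of (B.5).

**Putting the pieces together.** By (B.4), (B.5) and Markov's inequality,
$$\mathbb P\big(N(g(U))>t\big)\le\varepsilon+\frac{8\rho^2}{\varepsilon t^2}+\frac{2(\pi+4)\rho}t.$$
With $\varepsilon=\sqrt8\,\rho/t$, the right side equals $(4\sqrt2+2\pi+8)\rho/t$, which is less than $20\rho/t$. ∎

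## C Proofs of Prop. 1 and Thm. 4: Optimality of root stability

**Proof of Prop. 1.** Write $p=p_n$, $\zeta(z)=y\mathbf 1\{x\le p\}$ and $\chi(z)=y\mathbf 1\{x>p\}$. Let $S(D)=\sum_{z\in D}\zeta(z)$ and $M(D)=\sum_{z\in D}|\zeta(z)|$. With $\operatorname{sgn}0=0$,
$$r_n=\tfrac12,\qquad u_n(D)=-\tfrac12\big(\chi+\operatorname{sgn}(S(D))\,\zeta\big),\qquad\bar u_n=-\tfrac12\chi .$$
This gives the formula for $\sigma_n^2$. The UI assumption holds because $\bar u_n^2/\sigma_n^2\le2$.

One replacement can change $\operatorname{sgn}S$ only if $|S|\le2$ and either the old or the new point lies in the leaf. Hence
$$V_n\le p\,(M+mp)\,\mathbf 1\{|S|\le2\}.$$
Given $M$, the variable $S$ is a sum of $M$ uniform signs, so $\mathbb P(|S|\le2\mid M)\le C/\sqrt{M+1}$. Since $\mathbb E(M+1)^{-1}\le1/(mp)$, we get
$$\rho_n\le C\sqrt p\,\Big(\mathbb E\frac{M+mp}{M+1}\Big)^{1/2}\le C\sqrt{2p}.$$
By Thm. 1, (2.2) holds when $p\to0$.

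Let $S_n=S(Z_{1:n})$ and $M_n=M(Z_{1:n})$. Since $e_i=-\frac12\zeta(Z_i)\operatorname{sgn}(S_n-\zeta(Z_i))$,
$$\Delta_n=-\frac{|S_n|}{2\sqrt n}\ \text{ if }|S_n|\ge2,\qquad \Delta_n=\frac{M_n}{2\sqrt n}\ \text{ if }S_n=0.\tag{C.1}$$
Because $\chi\zeta=0$ and $np\to\infty$, Lindeberg's theorem shows that
$$\Big(-\frac{\sum_i\chi(Z_i)}{\sqrt{n(1-p)}},\ \frac{S_n}{\sqrt{np}}\Big)\xrightarrow d(G_1,G_2),$$
where $G_1,G_2$ are independent standard normals. Hence $\Delta_n/\sqrt p\xrightarrow d-|G_2|/2$. Thm. 2 with $t=\sqrt p$ then gives $\rho_n\ge c\sqrt p$ for large $n$, which completes part 1.

Along a subsequence with $p_n\to p_0>0$, the left side of (2.2) converges to $G_1-\sqrt{p_0/(1-p_0)}\,|G_2|$. This limit has negative mean, which completes part 2.

The count $M_n$ is even with probability $\frac12(1+(1-2p)^n)\ge\frac12$. It lies in $[np/2,2np]$ with probability tending to one. When both events occur, $\mathbb P(S_n=0\mid M_n)\ge c/\sqrt{np}$. Thus (C.1) gives $\mathbb E\Delta_n^2\ge c'(np)^{3/2}/n$. Finally, (B.3) and (B.4) give $\mathbb E\Delta_n^2\le m\gamma_{loss}(h_n)$. ∎

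**Proof of Thm. 4.** Suppose that $\liminf_{x\to\infty}\Psi(x)/x>0$. For each $\delta>0$ there is then a finite $C_\delta$ such that $x\le\delta+C_\delta\Psi(x)$ for all $x\geq0$. The condition in the first statement therefore implies $\rho_n=o(\sigma_n)$, and Thm. 1 applies.

Otherwise, choose $x_i\to\infty$ with $\Psi(x_i)/x_i\to0$, and let $m_i=\lfloor x_i^2/4\rfloor$. In Example 1, take $p_n=1/2$ when $n=m_i+1$ for some $i$, and take $p_n=0$ for all other $n$.

When $p_n=0$, we have $V_n=0$. When $p_n=1/2$, we have $V_n\le m/2$, $\sigma_n^2=1/8$ and $\mathbb P(V_n>0)\le\mathbb P(|S|\le2)\le C/\sqrt m$. For $n=m_i+1$ it follows that
$$\mathbb E\,\Psi\big(\sqrt{V_n}/\sigma_n\big)\le C\,\Psi(x_i)/\sqrt{m_i}\to0.$$
Along this subsequence, the left side of (2.2) converges to $G_1-|G_2|$. So the first statement fails. ∎

## D Proof of Thm. 5: Consistent variance estimates under root stability

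For $i\in B'_j$, the held-out loss equals $r_n(Z_{B_j})+\bar u_n(Z_i)+e_i$. Both $\hat\sigma_{n,in}$ and $\hat\sigma_{n,out}$ are seminorms of the vector of held-out losses.

The first ignores constants added within each fold. It is at most $\sqrt{2/n}$ times the Euclidean norm, because $k<n$ implies $k\le n/2$. The second ignores a common constant and is at most $\sqrt{1/n}$ times the Euclidean norm.

Let $\hat\sigma^\circ_{n,in}$ and $\hat\sigma^\circ_{n,out}$ be their values at $(\bar u_n(Z_i))_{i\le n}$. The triangle inequality gives
$$|\hat\sigma_{n,in}-\hat\sigma^\circ_{n,in}|\le\sqrt2\,Q_n,\qquad|\hat\sigma_{n,out}-\hat\sigma^\circ_{n,out}|\le Q_n+\tau_n .$$
For a loss that ignores the training set, Thms. 4 and 5 of [4] state that each variance estimator, divided by $\sigma_n^2$, tends to $1$ in $L^1$ under the UI assumption. We apply this to the loss $\bar u_n$. Thm. 2 gives $Q_n/\sigma_n\to0$ in probability, and the theorem follows.

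For the bound on $\tau_n$, write $\tau_n^2=\frac1{2k^2}\sum_{j,j'}(r_n(Z_{B_j})-r_n(Z_{B_{j'}}))^2$. If $h_n$ is symmetric, then $r_n(Z_{B_1})$ and $r_n(Z_{B_2})$ are i.i.d. given the data outside folds $1$ and $2$. The Efron–Stein inequality in the remaining $n/k$ arguments, followed by Jensen's inequality, gives
$$\mathbb E\tau_n^2\le\tfrac12\mathbb E\big(r_n(Z_{B_1})-r_n(Z_{B_2})\big)^2\le\frac n{2k}\gamma_{ms}(h_n).\qquad∎$$

## E Proof of Prop. 2: Root stability after selection

We may assume $\gamma<\infty$. Fix $a<b$, and let $S$ be the sum $\sum_{i\le m}(s_a-s_b)(Z_i)$, standardized to have mean $0$ and variance $1$. Then $LS=S$, $|\nabla S|^2\ge1$ and $\mathbb E|\nabla S|^2=2$.

One replacement changes $S$ by at most $\eta=2K/\sqrt m$. It can switch the selection between $a$ and $b$ only on the event $\mathcal T_{ab}=\{|S-c|\le\eta\}$, where $c$ is the value of $S$ at which the two scores tie.

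Let $\phi$ be $(S-c)/(2\eta)$ clipped to $[-1,1]$. Then $\nabla_lS\,\nabla_l\phi\ge0$ everywhere, and $\nabla_l\phi=\nabla_lS/(2\eta)$ on $\mathcal T_{ab}$. For a square-integrable $f\ge0$, (A.2) gives $[\nabla S,\nabla(f\phi)]=2\,\mathbb E[Sf\phi]$. Moreover,
$$\nabla_l(f\phi)(x,z)=f(x)\nabla_l\phi(x,z)+\phi(x^{l\to z})\nabla_lf(x,z).$$
Combining these facts with Cauchy–Schwarz, we obtain
$$\frac1{2\eta}\,\mathbb E[f\mathbf 1_{\mathcal T_{ab}}]\le2(\mathbb Ef^2)^{1/2}+(2\,\mathbb E|\nabla f|^2)^{1/2}.$$

Take $f=f_{ab}=\|u^a-u^b\|$. By (A.1), $(\mathbb Ef^2)^{1/2}\le\delta+\sqrt{2m\gamma}$. Also $\mathbb E|\nabla f|^2\le4m\gamma$. Therefore
$$\sqrt m\,\mathbb E[f_{ab}\mathbf 1_{\mathcal T_{ab}}]\le8K\delta+16\sqrt2\,K\sqrt{m\gamma}.$$
Splitting each change in $u_n$ into a change of index and a change of training set gives
$$\sqrt{V_n}\le\sqrt m\sum_{a<b}f_{ab}\mathbf 1_{\mathcal T_{ab}}+\sum_a|\nabla u^a|.$$
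Take expectations. The claim follows because there are at most $M^2/2$ pairs and $K\ge1$. ∎

## F Proof of Prop. 3: Root stability from small optimism

**The probability of a switch.** Let $D=Z_{1:m}$ and $D'=D^{1\to Z'}$. Let $\theta$ be the probability that the minimizers $f=\hat f(\cdot\,;D)$ and $f'=\hat f(\cdot\,;D')$ differ. Put $g=\ell_{f'}-\ell_f$.

If $f\ne f'$, then $\sum_{z\in D}g(z)\ge0\ge\sum_{z\in D'}g(z)$. The tie-breaking rule prevents both sums from being zero, so $g(Z_1)-g(Z')\ge1$. If $f=f'$, then $g=0$. Hence
$$\theta\le\mathbb E[g(Z_1)-g(Z')]=2\,\mathrm{opt}_m.$$

Let $\omega(D)$ be the supremum of $P(f\ne\hat f)$ over all $f\in\mathcal C$ that make at most two more errors on $D$ than $\hat f$. Every minimizer obtained after one replacement is of this kind. Thus $V_n(D)$ is at most $\omega(D)$ times the sum of the $m$ conditional switch probabilities. By Cauchy–Schwarz,
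$$\rho_n^2\le m\,\theta\,\mathbb E\omega.\tag{F.1}$$

**The spread of near-minimizers.** That near-minimizers are close to one another is a theme of [7]. We quantify it by resampling. Let $K\ge25$ be a large absolute constant, and let $t\in[K/m,1]$.

Form $\tilde D$ by resampling each point of $D$ independently with probability $\eta=K/(mt)$. If the points are processed one at a time, a union bound shows that the minimizer changes with probability at most $m\eta\theta=K\theta/t$.

Now fix $D$ with $\omega>t$ and $\xi_m\le t/\sqrt K$. There is $g=\ell_f-\ell_{\hat f}$ with $Pg^2>t$ and $0\le mP_mg\le2$. Then $|Pg|\le2/m+t/\sqrt K\le t/2$, so $\operatorname{Var}_Pg\ge t/2$.

Given $D$, the sum $\sum_{z\in\tilde D}g(z)$ has independent terms in $[-1,1]$. Its variance is at least $m\eta t/2=K/2$. Its mean is at most $2+m\eta\xi_m\le2+\sqrt K$, which is at most two standard deviations. For $K$ large enough, the Berry–Esseen theorem shows that the sum is negative with probability at least $1/100$. A negative sum forces the minimizer to change. Therefore
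$$\mathbb P(\omega>t)\le100K\theta/t+\mathbb P(\xi_m>t/\sqrt K).$$
Integrating over $t$ gives
$$\mathbb E\omega\le K/m+100K\theta\log m+\sqrt K\,\mathbb E\xi_m,$$
and this bound is trivial if $m<K$. Together with (F.1), it proves the first claim.

**VC classes.** Put $\delta_m=(\log m)/m$. We use the relative deviation inequality of Vapnik and Chervonenkis [6, Thm. 5.1]. For a class of sets with finite VC dimension, it gives a constant $C$ such that, with probability at least $1-1/m$,
$$|P(S)-P_m(S)|\le C\big(\sqrt{\delta_mP(S)}+\delta_m\big)\quad\text{for all $S$ in the class.}$$
Apply it to the sets $\{g=1\}$ and $\{g=-1\}$, where $g=\ell_f-\ell_{f'}$ ranges over all pairs in $\mathcal C$. On the resulting event, $|(P-P_m)g|=O(\sqrt{\delta_mPg^2}+\delta_m)$ uniformly, and so $\xi_m=O(\delta_m^{1/2})$.

The excess risk of $\hat f$ is at most $\xi_m$. Hence $P(\hat f\ne f^*)=O(\delta_m^{\kappa/2})$ on the same event. It follows that $\mathbb E\xi_m=O(\delta_m^{1/2})$ and
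$$\mathrm{opt}_m=\mathbb E(P-P_m)(\ell_{\hat f}-\ell_{f^*})=O\big(\delta_m^{1/2+\kappa/4}\big).$$
The first claim now gives $\rho_n^2=O(\delta_m^{\kappa/4}\log m)$, which tends to zero. ∎
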